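# Estimating Latent Precision Matrices without Shared Loadings: A Sharp Trade-off between Subjects and Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning how latent variables depend on one another usually assume that all subjects have the same loadings. We determine the cost of dropping this assumption. Each of $p$ Gaussian latent variables is observed in $q$ dimensions, with isotropic Gaussian noise, through an $s$-sparse unit loading vector that may change arbitrarily between subjects. Each subject provides $T$ independent scans. The latent precision matrix has degree at most $d$ and spectrum in a fixed positive interval.

We show that estimating the magnitudes of its off-diagonal entries to accuracy $\varepsilon$ takes $\Lambda^{(2+o(1))\lambda}\log p$ subjects, where $\lambda$ is an explicit constant times $\log(1/\varepsilon)$. Here $\Lambda=dq/T$ when $T$ is a polylogarithmic factor below $s$, and $\Lambda=d/T$ when $T$ is a polylogarithmic factor above $s$. This holds as $\varepsilon\to0$, provided that $\Lambda$ is at least a fixed power of $dq$, $\lambda$ is subpolynomial in $dq$, $d\ge2\lambda$ and $T\ge5\lambda$. The cost is therefore superpolynomial, and its exponent jumps near $T=s$. It becomes polynomial once $T$ exceeds both $d$ and $sq^{\gamma}$, for a fixed $\gamma>0$, by polylogarithmic factors. We apply these results to recovering the latent conditional independence graph.

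## 1 INTRODUCTION

Many studies ask which of several unmeasurable quantities interact directly. In neuroimaging, each cognitive process is seen only through a pattern of activity over many voxels. If the processes are jointly Gaussian, their direct interactions are the nonzero off-diagonal entries of their precision matrix.

For observed variables, a sparse precision matrix can be learned from a sample whose size is logarithmic in the dimension and polynomial in the degree and inverse accuracy (Ravikumar et al., 2011). Long, Song and Honorio (2026) give guarantees of this type for latent variables $z_i$ observed through $\mathbf x_i=\mathbf c_iz_i+\text{noise}$. They estimate each sparse loading $\mathbf c_i$ by pooling all samples. Its sign remains unknown, but one global sign per variable does not affect the graph.

Pooling requires all subjects to have the same loadings, which is a form of measurement invariance (Meredith, 1993). Activity patterns, however, differ between brains. Alignment methods such as that of Haxby et al. (2011) rely on a common stimulus, which resting-state studies lack. Without alignment, each loading must be learned from one subject's scans or bypassed altogether. Even when it can be learned, its sign is ambiguous separately in every subject. We ask how many subjects are then needed, and how far additional subjects can replace additional scans.

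The closest work we know concerns three related problems.

- Urschel et al. (2017) learn the kernel of a determinantal point process up to sign flips by using products along cycles; see also Brunel and Urschel (2024). Their lower bound compares a cycle with a copy in which one sign is reversed. We start from the same device.
- Li et al. (2014) and Kong and Valiant (2017) estimate spectral moments from fewer samples than dimensions. Kong and Valiant (2018) combine such statistics with polynomial approximation of an inverse covariance. Our estimator builds on these ideas.
- In multi-reference alignment, each observation undergoes its own unknown group action, and the sample complexity is governed by the order of the moments needed (Bandeira et al., 2020). In our problem that order grows with the accuracy.

To our knowledge, none of this work gives the dependence on subjects and scans in the model below.

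**Contributions.** We assume Gaussian latent variables, isotropic Gaussian noise in each block, and a latent covariance with spectrum in $[a,b]$. Put

$$\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \lambda=\lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\rho)} .$$

First, we give an estimator that allows arbitrary subject-specific loadings and unknown noise variances. Second, we prove lower bounds for all estimators that match it, including the leading constant in the exponent. Together these give the following picture under the growth conditions in the abstract, which Theorem 3 states precisely. The symbols $\ll$ and $\gg$ hide polylogarithmic gaps.

| Scans per subject | Subjects needed |
|---|---|
| $T\ll s$ | $(dq/T)^{(2+o(1))\lambda}\log p$ |
| $T\gg s$, with $T$ polynomially below $d$ | $(d/T)^{(2+o(1))\lambda}\log p$ |
| $T\gg\max(d,sq^\gamma)$ | at most $(dq/\varepsilon)^{O(1)}\log p$ |

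In the first row, sparsity of the loadings does not improve the leading exponent. In the second, the lower bound holds even when every loading is known up to sign. Third, we derive upper and lower bounds for exact graph recovery.

## 2 NOTATION

Vectors and matrices are bold, $\mathbf e_i$ is a standard basis vector, and $[p]=\{1,\dots,p\}$. A set used as a subscript selects coordinates. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^r}$ for the norm of a random variable, and $|\mathbf v|$ for entrywise absolute values. The squared Hellinger distance is $H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

The numbers $0<a<b$ and $\bar\sigma>0$ are fixed and known. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on these numbers. Their values may change between occurrences.

## 3 MAIN RESULTS

We describe the model, identify population quantities that do not depend on the loadings, and build an estimator from them. Upper and lower bounds then lead to the main theorem. Proofs not given here are in Appendix B.

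### 3.1 Generative Model

**Definition 1.** *Let $1\le d<p$, $q\ge2$ and $1\le s\le q$. For subject $k\in[n]$, scan $t\in[T]$ and variable $i\in[p]$, we observe*

$$\mathbf x_i^{(k,t)}=\mathbf c_i^{(k)}z_i^{(k,t)}+\sigma_i\boldsymbol\xi_i^{(k,t)}\in\mathbb R^q .$$

*All vectors $\mathbf z^{(k,t)}\sim N(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\xi_i^{(k,t)}\sim N(\mathbf 0,\mathbf I_q)$ are independent. The loadings $\mathbf c_i^{(k)}$ are arbitrary unit vectors with at most $s$ nonzero entries, and $0\le\sigma_i\le\bar\sigma$. We have $a\mathbf I\preceq\boldsymbol\Sigma\preceq b\mathbf I$, and each row of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ has at most $d$ nonzero off-diagonal entries. The loadings, the $\sigma_i$ and $\boldsymbol\Sigma$ are unknown.*

The sign of an individual off-diagonal entry of $\boldsymbol\Omega$ is not identifiable. We estimate the magnitudes, which determine the graph.

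**Definition 2.** *The subject complexity $n^*(\varepsilon)$ is the least $n$ for which some estimator $\widehat{\mathbf W}$ satisfies*

$$\max_{i\ne j}\big|\widehat W_{ij}-|\Omega_{ij}|\big|\le\varepsilon$$

*with probability at least $0.9$, for all parameters in Definition 1.*

### 3.2 Population Properties

Fix a subject. Let $\mathbf C\in\mathbb R^{pq\times p}$ be block diagonal with blocks $\mathbf c_i$. One scan has covariance $\mathbf M=\mathbf C\boldsymbol\Sigma\mathbf C^\top+\mathbf N$, where $\mathbf N$ is block diagonal with blocks $\sigma_i^2\mathbf I_q$.

For $S\subseteq[p]$, let $\boldsymbol\Pi_S$ project $\mathbb R^{pq}$ onto the blocks in $S$, and let $\mathbf I_S$ project $\mathbb R^p$ onto the coordinates in $S$. For $i\in S$, $j\ne i$ and $h\ge1$, put

$$\mu_h(j)=\mathbf e_j^\top(\boldsymbol\Sigma\mathbf I_S)^h\mathbf e_i .$$

This is a sum over walks from $i$ to $j$. Two such walks form a closed walk, along which the loadings cancel.

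**Lemma 1.** *For block diagonal matrices $\mathbf P_1,\dots,\mathbf P_l$,*

$$\operatorname{tr}\prod_{t=1}^l\big[\mathbf P_t(\mathbf M-\mathbf N)\big]=\operatorname{tr}\prod_{t=1}^l\big[(\mathbf C^\top\mathbf P_t\mathbf C)\boldsymbol\Sigma\big].$$

*This equals $\mu_h(j)\mu_{h'}(j)$ for the list*

$$\big(\boldsymbol\Pi_{\{j\}},\underbrace{\boldsymbol\Pi_S,\dots,\boldsymbol\Pi_S}_{h-1},\boldsymbol\Pi_{\{i\}},\underbrace{\boldsymbol\Pi_S,\dots,\boldsymbol\Pi_S}_{h'-1}\big).\tag{1}$$

*Moreover,*

$$\mathbb E\|\mathbf x_i\|^2=\Sigma_{ii}+q\sigma_i^2,\qquad \tfrac12\operatorname{Var}\|\mathbf x_i\|^2-\tfrac1q\big(\mathbb E\|\mathbf x_i\|^2\big)^2=\big(1-\tfrac1q\big)\Sigma_{ii}^2 .\tag{2}$$

Let $\mathbf v^S$ be $(\boldsymbol\Sigma_{SS})^{-1}\mathbf e_i$, padded with zeros. Define $\theta_j=v^S_j$ for $j\in S\setminus\{i\}$, and $\theta_j=(\boldsymbol\Sigma\mathbf v^S)_j$ for $j\notin S$. The coordinates inside $S$ are the current approximation to row $i$ of $\boldsymbol\Omega$. Those outside indicate which variables should join $S$.

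**Lemma 2.** *For each $m\ge2$ there are known coefficients $\beta_0,\dots,\beta_{m-1}$, with $\sum_h|\beta_h|\le C^m$, such that*

$$\tilde\theta_j=\begin{cases}\sum_{h=1}^{m-1}\beta_h\mu_h(j),&j\in S\setminus\{i\},\\[2pt] \sum_{h=0}^{m-1}\beta_h\mu_{h+1}(j),&j\notin S\end{cases}$$

*satisfies $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|\le C\rho^m$.*

Thus $\tilde\theta_j^2$ is a known linear combination of the traces in Lemma 1, each with $l\le2m$.

### 3.3 Empirical Estimator

Fix $m\ge2$ and suppose $T\ge4m$. Put $J=\lceil4(b/a)m\log(1/\rho)\rceil$ and divide the subjects into $J+2$ equal batches.

**Noise variances.** From the first batch, estimate $\mathbb E\|\mathbf x_i\|^2$ and $\mathbb E\|\mathbf x_i\|^4$ by medians of means. Solve (2) for $\Sigma_{ii}$, taking a positive part before the square root, and then for $\sigma_i^2$. Clip the result to $[0,\bar\sigma^2]$. This gives $\widehat{\mathbf N}$.

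**Statistics for one subject.** Reserve $\lfloor T/2\rfloor$ scans. From the others form $2m$ disjoint groups of $\lfloor T/(4m)\rfloor$ scans, with empirical second moment matrices $\widehat{\mathbf M}_1,\dots,\widehat{\mathbf M}_{2m}$. Set

$$Z(\mathbf P_1,\dots,\mathbf P_l)=\operatorname{tr}\prod_{t=1}^l\big[\mathbf P_t(\widehat{\mathbf M}_t-\widehat{\mathbf N})\big].$$

The *plain* statistic $Y_j$ is obtained by expanding $\tilde\theta_j^2$ and replacing each $\mu_h(j)\mu_{h'}(j)$ by $Z$ evaluated at the list (1).

The *projected* statistic is available when

$$\nu:=\frac{C\,(s\log(eq)+m+\log d)}{T}\le\frac12 .$$

For each block $k$, let $\widehat{\mathbf c}_k$ maximize the empirical second moment on the reserved scans over $s$-sparse unit vectors (cf. Vu and Lei, 2012). Let $\widehat{\boldsymbol\Pi}$ have diagonal blocks $\widehat{\mathbf c}_k\widehat{\mathbf c}_k^\top$ for $k\in S$ and zeros elsewhere, and put $\boldsymbol\Pi^\perp=\boldsymbol\Pi_S-\widehat{\boldsymbol\Pi}$.

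In the plain statistic, replace each underbraced $\boldsymbol\Pi_S$ by $\widehat{\boldsymbol\Pi}+\boldsymbol\Pi^\perp$ and expand. Keep only the terms with at most $r_0=\lceil Cm/\log(1/\nu)\rceil$ factors $\boldsymbol\Pi^\perp$. This corrects the errors in the estimated loadings to order $r_0$, in the spirit of Robins et al. (2008).

**Neighborhood search.** For each $i$, start from $S=\{i\}$. On a fresh batch, let $\widehat\theta_j$ be the square root of the positive part of a median of means of $Y_j$. Add to $S$ the $d$ outside indices with the largest $\widehat\theta_j$, or all of them if fewer remain. Do this $J$ times. On the last batch, output $\widehat W_{ij}=\widehat\theta_j$ for $j\in S\setminus\{i\}$ and $\widehat W_{ij}=0$ for $j\notin S$.

### 3.4 Provable Guarantees

The variance of $Z$ depends on the ranks of the projections, which explains the benefit of projecting.

**Lemma 3.** *Let $\widehat{\mathbf N}$ be fixed. Let $\mathbf P_1,\dots,\mathbf P_l$, $l\le2m$, be fixed orthogonal projections with $\operatorname{rank}\mathbf P_t\le Dk_t$, where $k_t\ge1$. Then*

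$$\operatorname{Var}Z\le\Big(\prod_tk_t\Big)\Big(C+\frac{Cm^3D}{T}\Big)^{2m}.$$

Let $V$ denote $V_1$ for the plain estimator and $V_2$ for the projected estimator, where

$$V_1=\Big(C+\frac{Cm^4dq}{T}\Big)^{2m},\qquad V_2=q^{Cm/\log(1/\nu)}\Big(C+\frac{Cm^4d}{T}\Big)^{2m}.$$

**Lemma 4.** *Suppose $\|\widehat{\mathbf N}-\mathbf N\|\le C^{-m}/(dq)$. Fix $i\in S$ with $|S|\le Jd+1$, and let $\delta\in(0,1/2)$. With a batch of at least $(dq)^CV\log(p/\delta)$ subjects, with probability at least $1-\delta$,*

$$\big\|\widehat{\boldsymbol\theta}_B-|\boldsymbol\theta_B|\big\|\le C\rho^m\quad\text{for all }B\subseteq[p]\setminus\{i\}\text{ with }|B|\le Jd .$$

**Theorem 1.** *Under Definition 1, let $m\ge2$, $T\ge4m$ and $\delta\in(0,1/2)$. For the projected estimator, assume also $\nu\le1/2$. If $n\ge(dq)^CV\log(p/\delta)$, then with probability at least $1-\delta$,*

$$\max_i\Big(\sum_{j\ne i}\big(\widehat W_{ij}-|\Omega_{ij}|\big)^2\Big)^{1/2}\le C\rho^m .$$

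Each $Y_j$ involves at most $m^24^m$ traces in dimension at most $(Jd+2)q$. Apart from computing the $\widehat{\mathbf c}_k$, the running time is therefore $p^2$ times a polynomial in $n$ and $T$. Computing $\widehat{\mathbf c}_k$ is ordinary principal component analysis when $s=q$, and a search over supports in general.

### 3.5 Lower Bounds

Let $m\ge2$ and $d\ge2m-1$. Put

$$w=\Big\lfloor\frac{d-1}{2m-2}\Big\rfloor,\qquad r=\lceil2m\log(2wq)\rceil,\qquad T'=T+r .$$

Arrange latent variables in $2m$ layers, numbered $0,\dots,2m-1$ around a cycle. Layers $0$ and $m$, the *hubs*, have size $w_\ell=1$. All other layers have size $w_\ell=w$. There are at most $d+1$ variables in total.

Let $\chi\in\{-1,1\}$. Take independent standard Gaussian vectors $\mathbf g_0,\dots,\mathbf g_{2m-1}\in\mathbb R^T$ and set $\mathbf g_{2m}=\chi\mathbf g_0$. The $T$ values of variable $j$ in layer $\ell$ are

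$$\mathbf z_j=\frac{\mathbf u_\ell}{\sqrt{w_\ell}}+\boldsymbol\eta_j,\qquad \mathbf u_\ell=\frac{\sqrt{b-a}}2(\mathbf g_\ell-\mathbf g_{\ell+1}),\tag{3}$$

with independent $\boldsymbol\eta_j\sim N(\mathbf 0,a\mathbf I_T)$. Let $\boldsymbol\Sigma_\chi$ be the latent covariance of one scan. In its inverse, the contributions of the two routes between the hubs either add or cancel.

**Lemma 5.** *The spectrum of $\boldsymbol\Sigma_\chi$ lies in $[a,b]$. The entry of $\boldsymbol\Sigma_\chi^{-1}$ between the hubs is zero if $\chi=-1$, and at least $2\rho^m/\sqrt{ab}$ if $\chi=1$. Every nonzero off-diagonal entry of $\boldsymbol\Sigma_\chi^{-1}$ has magnitude at least $c\rho^m/w$.*

Set all $\sigma_j=\bar\sigma$, and draw the loadings independently for every variable and subject. Let $P_\chi$ be the law of one subject's data. The next two lemmas show that each large layer multiplies the bound on the information about $\chi$ by a small factor.

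**Lemma 6.** *If $s\ge Cr^5T'$, there is a distribution on $s$-sparse unit loadings for which*

$$H^2(P_1,P_{-1})\le\Big(\frac{Cr^3T'}{wq}\Big)^{2m-2}.$$

**Lemma 7.** *If the loadings are uniform on $\{\mathbf e_1,-\mathbf e_1\}$, then*

$$H^2(P_1,P_{-1})\le T'^4\Big(\frac{CT'}{w}\Big)^{2m-2}.$$

**Theorem 2.** *Let $m\ge2$ and $2m-1\le d<p$. Let $n_0$ be either of*

$$\Big(\frac{cwq}{r^3T'}\Big)^{2m-2}\quad\text{(allowed when }s\ge Cr^5T'\text{)},\qquad\quad T'^{-4}\Big(\frac{cw}{T'}\Big)^{2m-2}.$$

*Suppose $n_0\ge1$ and $n\le n_0\log(2\lfloor p/(d+1)\rfloor)$. Then:*

1. *Every estimator has $\max_{i\ne j}\big|\widehat W_{ij}-|\Omega_{ij}|\big|\ge\rho^m/\sqrt{ab}$ with probability greater than $0.1$, for some parameters in Definition 1.*
2. *Every estimator of $\operatorname{supp}(\boldsymbol\Omega)$ fails with probability greater than $0.1$, for some such parameters whose nonzero off-diagonal precision entries all have magnitude at least $c\rho^m/w$.*

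### 3.6 The Trade-off between Subjects and Scans

The two bounds combine into the main result.

**Theorem 3.** *Fix $\gamma>0$ and put $L=\log(dq/\varepsilon)$. Consider any sequence of problems under Definition 1 with*

$$\varepsilon\to0,\qquad\lambda=(dq)^{o(1)},\qquad 2\lambda\le d<p,\qquad T\ge5\lambda .$$

1. *If $T\le s/L^{13}$ and $\Lambda:=dq/T\ge(dq)^\gamma$, then $n^*(\varepsilon)=\Lambda^{(2+o(1))\lambda}\log p$.*
2. *If $T\ge sL^2$ and $\Lambda:=d/T\ge(dq)^\gamma$, then $n^*(\varepsilon)=\Lambda^{(2+o(1))\lambda}\log p$.*
3. *If $T\ge\max(dL^4,\,sq^\gamma L^2)$, then $n^*(\varepsilon)\le(dq/\varepsilon)^{O(1)}\log p$, with exponent depending only on $a,b,\bar\sigma,\gamma$.*

*Proof.* For the upper bounds, apply Theorem 1 with $m=\lceil\lambda\rceil+O(1)$ chosen so that $C\rho^m\le\varepsilon$. Eventually $T\ge4m$.

In cases 1 and 2 we have $m,L=\Lambda^{o(1)}$ and $(dq)^C=\Lambda^{O(1)}$. In case 1, $V_1=\Lambda^{(2+o(1))\lambda}$. In case 2, $\nu\le C/L\to0$, so $q^{Cm/\log(1/\nu)}=\Lambda^{o(\lambda)}$ and $V_2=\Lambda^{(2+o(1))\lambda}$. In case 3, eventually $\nu\le q^{-\gamma}/2$ and $m^4d/T\le C$, so $V_2\le e^{O(m)}$.

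For the lower bounds, apply Theorem 2 with $m=\lfloor\lambda\rfloor-O(1)\le\lambda$ chosen so that $\rho^m/\sqrt{ab}>\varepsilon$. Then $w\ge d/(8m)$, $r\le CL^2$ and $T'\le CL^2T$. In case 1, eventually $s\ge Cr^5T'$, and we use the first value of $n_0$. In case 2 we use the second, noting that $T'^4=\Lambda^{O(1)}$. Each time $n_0=\Lambda^{(2-o(1))\lambda}$. Finally, $\log(2\lfloor p/(d+1)\rfloor)\ge c\log p/\log(2d)$. ∎

For example, take $q=d$, $s=\lceil\sqrt d\rceil$ and $T=\lceil d^t\rceil$. Then $\Lambda$ has order $d^{2-t}$ for $0<t<1/2$ and order $d^{1-t}$ for $1/2<t<1$. The base loses a full factor of $d$ as $t$ crosses $1/2$. For $t>1$, polynomially many subjects suffice.

## 4 APPLICATION: RECOVERING THE LATENT GRAPH

Let $n_G(\kappa)$ be the least number of subjects from which $\operatorname{supp}(\boldsymbol\Omega)$ can be recovered with probability at least $0.9$, when every nonzero off-diagonal entry has magnitude at least $\kappa$.

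**Corollary 1.** *Assume the conditions of Theorem 3 with $\varepsilon=\kappa\le d^{-2}$. In cases 1 and 2,*

$$\Lambda^{(2-o(1))\lambda(d\kappa)}\log p\;\le\;n_G(\kappa)\;\le\;\Lambda^{(2+o(1))\lambda(\kappa)}\log p .$$

*In case 3, $n_G(\kappa)\le(dq/\kappa)^{O(1)}\log p$.*

*Proof.* For the upper bounds, estimate to accuracy $\kappa/3$ and threshold at $\kappa/2$. This changes $m$ by $O(1)$. For the lower bound, use the second claim of Theorem 2 with $m=\lfloor\lambda(d\kappa)\rfloor-O(1)$, so that $c\rho^m/w\ge\kappa$. Since $\lambda(d\kappa)\ge\lambda(\kappa)/2\to\infty$, the calculation in Theorem 3 applies. ∎

The two exponents are within a factor $2+o(1)$ of each other, and they agree to leading order when $\log d=o(\log(1/\kappa))$. In the example above with $\kappa=d^{-2}$, graph recovery takes $d^{\Theta(\log d)}\log p$ subjects for $t\in(0,1)\setminus\{1/2\}$. It takes at most $d^{O(1)}\log p$ subjects for $t>1$.

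## 5 CONCLUDING REMARKS

In this Gaussian model, logarithmic dependence on the number of latent variables survives without shared loadings. Polynomial dependence on the remaining parameters requires enough scans from each subject. In cases 1 and 2 of Theorem 3, no polynomial increase in the number of subjects makes up for too few scans.

Several questions remain. We have not described the windows around $T=s$ and $T=d$, and the powers of $L$ are not optimized. The projected estimator uses exact sparse principal component analysis, so the jump may occur later for polynomial-time methods. It would also be useful to allow temporally dependent scans and non-Gaussian noise.

## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 2020.

A. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 2020.

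A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

V.-E. Brunel and J. Urschel. Recovering a magnitude-symmetric matrix from its principal minors. arXiv:2404.06302, 2024.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

J. Haxby et al. A common, high-dimensional model of the representational space in human ventral temporal cortex. *Neuron*, 72, 2011.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74, 1994.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Neural Information Processing Systems*, 2018.

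Y. Li, H. Nguyen, and D. Woodruff. On sketching matrix norms and the top singular vector. *Symposium on Discrete Algorithms*, 2014.

H. Long, Q. Song, and J. Honorio. Provable guarantees for estimating covariances between latent variables with application to precision matrix estimation. *AISTATS*, 2026.

W. Meredith. Measurement invariance, factor analysis and factorial invariance. *Psychometrika*, 58, 1993.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

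S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. *ICML*, 2017.

V. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*, 2012.

# Supplementary Material

## A Standard Facts

**(F1)** The largest singular value of a standard Gaussian $k\times l$ matrix exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $k\ge l$, the smallest is below $\sqrt k-\sqrt l-t$ with at most the same probability (Davidson and Szarek, 2001).

**(F2)** For $r\ge2$, the Ornstein–Uhlenbeck operator with correlation at most $(r-1)^{-1/2}$ is a contraction from $L^2$ to $L^r$ of Gaussian measure (Nelson, 1973). In particular, $\|Y\|_{L^r}\le(r-1)\|Y\|_{L^2}$ for Gaussian polynomials of degree at most two.

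**(F3)** If $r\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|Y\|_{L^r}^2$ (Rio, 2009).

**(F4)** If a probability density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succeq\mathbf I/2$, then $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

## B Proofs

### B.1 Proof of Lemma 1

The first identity follows from $\mathbf M-\mathbf N=\mathbf C\boldsymbol\Sigma\mathbf C^\top$ and cyclicity of the trace. The loadings are unit vectors, so $\mathbf C^\top\boldsymbol\Pi_S\mathbf C=\mathbf I_S$. The list (1) therefore gives

$$\big[\mathbf e_j^\top\boldsymbol\Sigma(\mathbf I_S\boldsymbol\Sigma)^{h-1}\mathbf e_i\big]\big[\mathbf e_i^\top\boldsymbol\Sigma(\mathbf I_S\boldsymbol\Sigma)^{h'-1}\mathbf e_j\big]=\mu_h(j)\mu_{h'}(j).$$

The covariance of $\mathbf x_i$ has one eigenvalue $\Sigma_{ii}+\sigma_i^2$ and $q-1$ eigenvalues $\sigma_i^2$. The mean of $\|\mathbf x_i\|^2$ is their sum, and its variance is twice their sum of squares. This gives (2). ∎

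### B.2 Proof of Lemma 2

The generating function of the Chebyshev polynomials $\mathsf T_h$ gives

$$\frac1x=\frac1{\sqrt{ab}}\Big(1+2\sum_{h\ge1}\rho^h\,\mathsf T_h\Big(\frac{a+b-2x}{b-a}\Big)\Big),\qquad x\in[a,b].$$

Let $\sum_{h<m}\beta_hx^h$ be the truncation at degree $m-1$. Its error on $[a,b]$ is at most $C\rho^m$. The three-term recurrence for $\mathsf T_h$ gives $\sum_h|\beta_h|\le C^m$.

Hence $\tilde{\mathbf v}=\sum_h\beta_h(\boldsymbol\Sigma_{SS})^h\mathbf e_i$, padded with zeros, satisfies $\|\tilde{\mathbf v}-\mathbf v^S\|\le C\rho^m$. We have $\tilde\theta_j=\tilde v_j$ on $S\setminus\{i\}$ and $\tilde\theta_j=(\boldsymbol\Sigma\tilde{\mathbf v})_j$ outside $S$. The claim follows from $\|\boldsymbol\Sigma\|\le b$. ∎

### B.3 Proof of Lemma 3

Write $\widehat{\mathbf M}_t-\widehat{\mathbf N}=(\mathbf M-\widehat{\mathbf N})+(\widehat{\mathbf M}_t-\mathbf M)$. Expand $Z=\sum_{A\subseteq[l]}Z_A$, where $A$ is the set of positions that use the second summand. The $Z_A$ are orthogonal, and $Z_\emptyset=\mathbb EZ$.

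Expanding the averages and using orthogonality again gives $\mathbb EZ_A^2\le(8m/T)^{|A|}\,\mathbb EG_A^2$. Here $G_A$ is the same trace with a single $\mathbf x_t\mathbf x_t^\top-\mathbf M$ at each position $t\in A$.

Suppose $|A|\ge2$. Centering in each independent variable is an orthogonal projection in $L^2$. So replacing $\mathbf x_t\mathbf x_t^\top-\mathbf M$ by $\mathbf x_t\mathbf x_t^\top$ can only increase the second moment. The trace then becomes

$$\prod_{t\in A}\mathbf x_t^\top\mathbf B_t\mathbf x_{t^+},$$

where $t^+$ is the next element of $A$ in cyclic order and $\mathbf B_t$ is the product of the factors between these two positions. Each form has second moment at most $\|\mathbf M\|^2\|\mathbf B_t\|^2\operatorname{rank}\mathbf B_t$. Each $\mathbf B_t$ contains at least one projection, and different $\mathbf B_t$ use disjoint positions. Hölder's inequality and (F2) give

$$\mathbb EG_A^2\le C^l\Big(\prod_tk_t\Big)(4l^2D)^{|A|}.$$

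For $|A|=1$, the same bound follows from $\operatorname{Var}(\mathbf x^\top\mathbf B\mathbf x)\le2\|\mathbf M\|^2\|\mathbf B\|^2\operatorname{rank}\mathbf B$. Summing over $A$ proves the lemma. ∎

### B.4 Proof of Lemma 4

*Variance.* The statistic $Y_j$ is a combination of traces $Z$ whose coefficients have total magnitude at most $C^m$. Recall that $|S|\le Cmd$.

For the plain statistic, apply Lemma 3 with $D=|S|q$ and all $k_t=1$. For the projected statistic, condition on the reserved scans and take $D=|S|$. At most $r_0+2$ positions need $k_t=q$, and the conditional mean has magnitude at most $qC^m$. In both cases $\operatorname{Var}Y_j\le q^CV$.

*Bias.* Put $\tau=\rho^{2m}/(Jd)$. Every trace contains a projection of rank $q$. Replacing $\widehat{\mathbf N}$ by $\mathbf N$ therefore changes $\mathbb EY_j$ by at most $qC^m\|\widehat{\mathbf N}-\mathbf N\|$. This is at most $\tau$ if the constant in the hypothesis is large enough.

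After this replacement, the plain statistic has mean $\tilde\theta_j^2$ by Lemma 1. The projected statistic has an additional bias from the discarded terms. Put

$$\widehat\nu=\|\mathbf C^\top\boldsymbol\Pi^\perp\mathbf C\|=\max_{k\in S}\big(1-\langle\widehat{\mathbf c}_k,\mathbf c_k\rangle^2\big)\le1 .$$

By Lemma 1, a discarded trace has conditional mean $A_{ji}A'_{ij}$, where $\mathbf A,\mathbf A'$ do not depend on $j$ and $\|\mathbf A\|\|\mathbf A'\|\le C^m\widehat\nu^{\,r_0}$. By Cauchy–Schwarz, the magnitudes of the additional biases sum over $j$ to at most $C^m\,\mathbb E\widehat\nu^{\,r_0}$.

The maximizing property of $\widehat{\mathbf c}_k$ shows that $\Sigma_{kk}(1-\langle\widehat{\mathbf c}_k,\mathbf c_k\rangle^2)$ is at most twice the largest error of an empirical second moment in an $s$-sparse unit direction. By (F1) and a union bound over supports, this error is at most $C\sqrt{(s\log(eq)+t)/T}$ with probability at least $1-e^{-t}$, provided the ratio under the root is at most one.

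Take $t=C_1m+\log|S|$ for a large constant $C_1$, and then choose the constants in $\nu$ and $r_0$ large enough. We obtain

$$\mathbb E\widehat\nu^{\,r_0}\le\nu^{r_0/2}+e^{-C_1m}\le2e^{-C_1m}.$$

Let $\Delta_j$ be the magnitude of the additional bias, averaged over the subjects used in the batch. For large $C_1$ we have $\sum_j\Delta_j\le\rho^{2m}$.

*Aggregation.* Use $C\log(p/\delta)$ equal groups, each with at least $8q^CV/\tau^2$ subjects. This fits within the stated batch size after enlarging its constants. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta$ the following holds for every $j$: at least three quarters of the group means are within $\tau$ of their expectations.

By Markov's inequality, fewer than a quarter of the groups have additional bias exceeding $4\Delta_j$ in magnitude. So the median is within $2\tau+4\Delta_j$ of $\tilde\theta_j^2$. Since $(\sqrt{x_+}-|y|)^2\le|x-y^2|$,

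$$\big\|\widehat{\boldsymbol\theta}_B-|\tilde{\boldsymbol\theta}_B|\big\|^2\le2\tau|B|+4\sum_j\Delta_j\le6\rho^{2m}.$$

Lemma 2 finishes the proof. ∎

### B.5 Proof of Theorem 1

The variables $\|\mathbf x_i\|^2$ and $\|\mathbf x_i\|^4$ have means and variances at most $q^C$. Since $q\ge2$ and $\Sigma_{ii}\ge a$, solving (2) multiplies small moment errors by at most $q^C$. Thus $(dq)^CC^m\log(p/\delta)$ subjects give the accuracy of $\widehat{\mathbf N}$ required in Lemma 4, with probability at least $1-\delta/2$.

Apply Lemma 4 to each $i$ and each later batch, conditionally on the earlier batches, with failure probability $\delta/(2p(J+1))$. The resulting factors in the sample size are absorbed by enlarging the constants in $V$. Work on the event that all these bounds hold, and call their common right-hand side $\varepsilon_0=C\rho^m$.

The rest is the usual analysis of forward selection (Shalev-Shwartz et al., 2010), with errors in the gradient. Fix $i$. The function $F(\mathbf v)=\frac12\mathbf v^\top\boldsymbol\Sigma\mathbf v-v_i$ is minimized at $\boldsymbol\omega=\boldsymbol\Omega\mathbf e_i$. Among vectors supported on $S$, it is minimized at $\mathbf v^S$. Its gradient there vanishes on $S$ and equals $\theta_j$ outside $S$.

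Put $E(S)=F(\mathbf v^S)-F(\boldsymbol\omega)$ and $A=\operatorname{supp}(\boldsymbol\omega)\setminus S$. Then $|A|\le d$, and strong convexity gives $\|\boldsymbol\theta_A\|^2\ge2aE(S)$. The selected set $B$ satisfies

$$\|\boldsymbol\theta_B\|\ge\|\widehat{\boldsymbol\theta}_B\|-\varepsilon_0\ge\|\widehat{\boldsymbol\theta}_A\|-\varepsilon_0\ge\|\boldsymbol\theta_A\|-2\varepsilon_0 .$$

Hence $\|\boldsymbol\theta_B\|^2\ge aE(S)-4\varepsilon_0^2$. A gradient step on the coordinates in $B$ shows that

$$E(S\cup B)\le E(S)-\frac{\|\boldsymbol\theta_B\|^2}{2b}\le\Big(1-\frac a{2b}\Big)E(S)+\frac{2\varepsilon_0^2}{b}.$$

Initially $E(\{i\})\le1/(2a)$. After $J$ rounds, $E(S)\le\rho^{2m}/(2a)+4\varepsilon_0^2/a$. Therefore $\|\mathbf v^S-\boldsymbol\omega\|^2\le2E(S)/a\le C\rho^{2m}$. The last batch estimates the off-diagonal part of $|\mathbf v^S|$ within $\varepsilon_0$, which proves the theorem. ∎

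### B.6 Proof of Lemma 5

Let $\mathbf U$ be the cyclic shift of $\mathbb R^{2m}$ whose wrap-around entry is $\chi$. It is orthogonal, and $\mathbf U^{2m}=\chi\mathbf I$. Put

$$\boldsymbol\Gamma=a\mathbf I+\frac{b-a}4(\mathbf I-\mathbf U)(\mathbf I-\mathbf U)^\top=\frac{\sqrt{ab}}{1-\rho^2}(\mathbf I-\rho\mathbf U)(\mathbf I-\rho\mathbf U)^\top .$$

The first expression shows that its spectrum lies in $[a,b]$. Let the columns of $\mathbf V$ be the normalized indicator vectors of the layers. By (3),

$$\boldsymbol\Sigma_\chi=\mathbf V\boldsymbol\Gamma\mathbf V^\top+a(\mathbf I-\mathbf V\mathbf V^\top),\qquad\boldsymbol\Sigma_\chi^{-1}=\mathbf V\boldsymbol\Gamma^{-1}\mathbf V^\top+a^{-1}(\mathbf I-\mathbf V\mathbf V^\top).$$

This proves the spectral claim. The second expression for $\boldsymbol\Gamma$ gives $\boldsymbol\Gamma^{-1}=(ab)^{-1/2}\sum_{h\in\mathbb Z}\rho^{|h|}\mathbf U^h$. For $h=\ell'-\ell\in\{1,\dots,2m-1\}$, therefore,

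$$(\boldsymbol\Gamma^{-1})_{\ell\ell'}=\frac{\rho^h+\chi\rho^{2m-h}}{(1-\chi\rho^{2m})\sqrt{ab}} .$$

Taking $h=m$ proves the claim about the hubs. Every nonzero value of this expression has magnitude at least $c\rho^m$. The entries of $\boldsymbol\Sigma_\chi^{-1}$ between layers are these values divided by $\sqrt{w_\ell w_{\ell'}}$.

Within a layer, the off-diagonal entries equal $((\boldsymbol\Gamma^{-1})_{\ell\ell}-1/a)/w$. Since $1/a-1/x\ge(x-a)/(ab)$ on $[a,b]$, their magnitude is at least $(\Gamma_{\ell\ell}-a)/(abw)=(b-a)/(2abw)$. ∎

### B.7 Proof of Lemma 6

We expand the likelihood ratio over subsets of layers. Only the term that involves every layer depends on $\chi$. An $L^r$ bound controls both this term and the lower tail of the likelihood ratio.

**Step 1: truncation.** Let $\pi$ be the standard Gaussian law on $\mathbb R^T$, conditioned on the ball of radius $3\sqrt{T'}$. The complement of this ball has Gaussian probability at most $e^{-T'}$.

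Replace the laws of all $\mathbf g_\ell$ and $\boldsymbol\eta_j/\sqrt a$ by $\pi$. This changes each $P_\chi$ in total variation by at most

$$4mwe^{-T'}\le(wq)^{-(2m-2)}.\tag{4}$$

Since $H$ is a metric and $H^2$ is at most total variation, it suffices to prove the lemma for the truncated model.

The density of $\pi$ is at most twice the Gaussian density. Thus inner products between independent vectors of the form $\mathbf u_\ell$ or $\boldsymbol\eta_j$ are bounded by $CT'$ and have sub-Gaussian tails at scale $C\sqrt{T'}$.

**Step 2: the loadings.** Rescale so that $\bar\sigma=1$. Form $s$ disjoint groups of $\lfloor q/s\rfloor$ coordinates. In each group, choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a uniform sign. For independent copies $\mathbf c,\mathbf c'$,

$$\Psi(x):=\mathbb Ee^{x\langle\mathbf c,\mathbf c'\rangle}=\Big(1+\frac{\cosh(x/s)-1}{\lfloor q/s\rfloor}\Big)^s .$$

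This function is even and has nonnegative Taylor coefficients. Since $\cosh t-1\le t^2$ on $[0,1]$,

$$|\Psi(x)-1|\le e^{2|x|^2/q}-1\qquad\text{for complex }|x|\le s .\tag{5}$$

The data of one latent variable form a $q\times T$ matrix $\mathbf X=\mathbf c(\mathbf y+\boldsymbol\eta)^\top+\boldsymbol\Xi$, where $\mathbf y=\mathbf u_\ell/\sqrt{w_\ell}$. Relative to the standard Gaussian law $Q_0$ of $\boldsymbol\Xi$, its density given $\mathbf y$ is

$$f_{\mathbf y}(\mathbf X)=\mathbb E_{\mathbf c,\boldsymbol\eta}\exp\big(\mathbf c^\top\mathbf X(\mathbf y+\boldsymbol\eta)-\tfrac12\|\mathbf y+\boldsymbol\eta\|^2\big).$$

By symmetry, $f_{-\mathbf y}=f_{\mathbf y}$.

**Step 3: bounding $L^r$ norms by kernels.** Say that a family of random variables $(F_y)$ is *dominated* by a positive semidefinite kernel $K$ if

$$\Big\|\sum_h\alpha_hF_{y_h}\Big\|_{L^r}^2\le\sum_{h,h'}\alpha_h\alpha_{h'}K(y_h,y_{h'})$$

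for all finite real combinations. The families below are $L^r$-continuous on compact parameter sets, so this inequality extends to integrals. We use two rules.

(i) *If independent families $F_y$ and $G_z$ are dominated by $K$ and $K'$, then $F_yG_z$ is dominated by $K\otimes K'$.*

This is the tensorization argument of Bonami (1970). On the finitely many points involved, write $K(y,y')=\sum_k\phi_k(y)\phi_k(y')$. Apply domination of $F$ conditionally on $G$, and then the triangle inequality in $L^{r/2}$. This gives

$$\Big\|\sum_h\alpha_hF_{y_h}G_{z_h}\Big\|_{L^r}^2\le\sum_k\Big\|\sum_h\alpha_h\phi_k(y_h)G_{z_h}\Big\|_{L^r}^2 .$$

Domination of $G$ completes the proof.

(ii) *If $F^1,\dots,F^k$ are independent centered families, each dominated by $K$, then $\prod_j(1+F_y^j)-1$ is dominated by $(1+rK)^k-1$.*

By (F3), $1+F^j_y$ is dominated by $1+rK$. By (i), the martingale difference $F_y^j\prod_{h<j}(1+F_y^h)$ is dominated by $K(1+rK)^{j-1}$. Sum over $j$ using (F3).

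**Step 4: a reference law.** The Ornstein–Uhlenbeck operator with correlation $r^{-1/2}$ maps the likelihood ratio of a Gaussian shift $\sqrt r\,\mathbf A$ to that of the shift $\mathbf A$. Hence (F2) shows that, under $Q_0$, the family $f_{\mathbf y}-f_{\mathbf 0}$ is dominated by

$$\begin{aligned}K_0(\mathbf y,\mathbf y')=\mathbb E\big[&\Psi(r\langle\mathbf y+\boldsymbol\eta,\mathbf y'+\boldsymbol\eta'\rangle)-\Psi(r\langle\mathbf y+\boldsymbol\eta,\boldsymbol\eta'\rangle)\\&-\Psi(r\langle\boldsymbol\eta,\mathbf y'+\boldsymbol\eta'\rangle)+\Psi(r\langle\boldsymbol\eta,\boldsymbol\eta'\rangle)\big].\end{aligned}$$

The same argument with exponent $r^2$, together with (5) and $q\ge s\ge Cr^5T'$, gives

$$\|f_{\mathbf 0}-1\|_{L^{r^2}(Q_0)}^2\le\mathbb E\Psi(r^2\langle\boldsymbol\eta,\boldsymbol\eta'\rangle)-1\le\frac{Cr^4T'}q\le\frac1{(2e)^2}.$$

Thus $Q_0(f_{\mathbf 0}<1/2)\le e^{-r^2}$. Put $D=(1/2-f_{\mathbf 0})_+$ and $f_*=(f_{\mathbf 0}+D)/(1+\mathbb E_{Q_0}D)$. Then $f_*\ge1/3$ is a probability density. Also $\|D\|_{L^r(Q_0)}\le e^{-r}$, so $\|f_*-f_{\mathbf 0}\|_{L^r(Q_0)}\le3e^{-r}$.

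Let $dQ=f_*\,dQ_0$. For every function $g$ we have $\|g/f_*\|_{L^r(Q)}\le3\|g\|_{L^r(Q_0)}$. Under $Q$, the family $f_{\mathbf y}/f_*-1$ is therefore centered and dominated by

$$K=18\,(K_0+9e^{-2r}).$$

**Step 5: one layer.** Fix two possible values $\mathbf u,\mathbf u'$ of $\mathbf u_\ell$. For complex $t,t'$, with the inner product extended bilinearly, let

$$\Phi(t,t')=\mathbb E\Psi\big(r\langle t\mathbf u+\boldsymbol\eta,\,t'\mathbf u'+\boldsymbol\eta'\rangle\big).$$

Put $x=4r^2\langle\mathbf u,\mathbf u'\rangle^2/q$ and $x_0=Cr^2T'/q\le1$. By (5) and the tail bounds of Step 1,

$$|\Phi(t,t')-1|\le e^{\tau^4x+x_0}-1\qquad\text{for }|t|,|t'|\le\tau\le1 .$$

The entire function $\Phi$ is even in each argument separately. Hence $\Phi(t,t)-\Phi(t,0)-\Phi(0,t)+\Phi(0,0)$ vanishes to order at least four at $t=0$. Its value at $t=w_\ell^{-1/2}$ is $K_0(\mathbf u/\sqrt{w_\ell},\mathbf u'/\sqrt{w_\ell})$. At this pair of arguments, the Schwarz lemma gives

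$$|K_0|\le\frac{4\,(e^{\tau^4x+x_0}-1)}{w_\ell^2\tau^4}\qquad\text{for every }\tau\in[w_\ell^{-1/2},1].$$

Choose $\tau$ according to the size of $x$:

- If $x\le1$, take $\tau=1$. Then $|K_0|\le C(x+x_0)/w_\ell^2$.
- If $1<x\le w_\ell^2$, take $\tau^4=1/x$. Then $|K_0|\le Cx/w_\ell^2$.
- If $x>w_\ell^2$, take $\tau^4=w_\ell^{-2}$. Then $|K_0|\le Ce^{x/w_\ell^2}$.

Since $e^{-2r}\le x_0/w_\ell^2$, in every case $1+r|K|\le\exp(Cr(x+x_0)/w_\ell^2)$. Consequently,

$$\big|(1+rK)^{w_\ell}-1\big|\le\exp\Big(\frac{Cr^3(\langle\mathbf u,\mathbf u'\rangle^2+T')}{w_\ell q}\Big)-1 .\tag{6}$$

Now let $\mathbf u,\mathbf u'$ be independent copies of $\mathbf u_\ell$. Their inner product is sub-Gaussian at scale $C\sqrt{T'}$, and $r^3T'/q$ is small. The right side of (6) therefore has $L^2$ norm at most

$$\delta_\ell^2:=\frac{Cr^3T'}{w_\ell q}.$$

**Step 6: the cycle.** Let $G_\ell(\mathbf u)=\prod_{j\in\text{layer }\ell}(f_{\mathbf u/\sqrt{w_\ell}}/f_*)(\mathbf X_j)$. The density of $P_\chi$ relative to the product of copies of $Q$ is

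$$R_\chi=\mathbb E_{\mathbf g}\prod_\ell G_\ell(\mathbf u_\ell)=\sum_AR_{\chi,A},\qquad R_{\chi,A}=\mathbb E_{\mathbf g}\prod_{\ell\in A}\big(G_\ell(\mathbf u_\ell)-1\big),$$

where $A$ ranges over sets of layers.

By rules (i) and (ii), $\|R_{\chi,A}\|_{L^r}^2$ is at most the expected product over $\ell\in A$ of the right sides of (6), for two independent copies of $(\mathbf g_\ell)$. The factors with even $\ell$ are independent, and so are those with odd $\ell$. Cauchy–Schwarz gives

$$\|R_{\chi,A}\|_{L^r}\le\prod_{\ell\in A}\delta_\ell .$$

Since $2m\le r$ and $q\ge Cr^5T'$, it follows that $\|R_1-1\|_{L^r}\le\prod_\ell(1+\delta_\ell)-1\le1/(2e)$. So $R_1<1/2$ has probability at most $e^{-r}$ under the reference law.

If $A$ omits a layer $\ell_0$, then $R_{1,A}=R_{-1,A}$. To see this, reverse the signs of $\mathbf g_{\ell_0+1},\dots,\mathbf g_{2m-1}$ and use that every $G_\ell$ is even. Hence $\|R_1-R_{-1}\|_{L^2}\le2\prod_\ell\delta_\ell$.

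Split the Hellinger integral according to whether $R_1+R_{-1}\ge1/2$. This gives

$$H^2(P_1,P_{-1})\le\|R_1-R_{-1}\|_{L^2}^2+e^{-r}\le4\prod_\ell\delta_\ell^2+e^{-r}.$$

The two hub factors are at most one, and $e^{-r}\le(wq)^{-2m}$. The lemma follows. ∎

### B.8 Proof of Lemma 7

Here the hubs are highly informative, so the preceding expansion does not apply. We use decay of correlations under log-concavity, in the spirit of Helffer and Sjöstrand (1994).

We may assume that $T'/w$ is at most a small constant, since otherwise the bound exceeds one. Rescale so that $a=1$. Truncate the $\mathbf g_\ell$, but not the $\boldsymbol\eta_j$, to have law $\pi$. The cost is bounded by (4).

Removing the measurement noise can only increase $H^2$. We then observe each $\mathbf z_j$ multiplied by an independent uniform sign. A layer of size $w$ gives the $w\times T$ matrix

$$\mathbf X=\mathbf s\,\mathbf u_\ell^\top/\sqrt w+\boldsymbol\Xi ,$$

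where $\mathbf s$ is a uniform sign vector and $\boldsymbol\Xi$ is an independent standard Gaussian matrix. If $\mathbf x_j$ are the rows of $\mathbf X$, its log-likelihood ratio is

$$h_\ell(\mathbf u)=\sum_{j=1}^w\log\cosh\frac{\langle\mathbf x_j,\mathbf u\rangle}{\sqrt w}-\frac{\|\mathbf u\|^2}2 .$$

**Step 1: the Hessian is small.** With $\alpha_j=\tanh^2(\langle\mathbf x_j,\mathbf u\rangle/\sqrt w)$,

$$\nabla^2h_\ell(\mathbf u)=\Big(\frac{\mathbf X^\top\mathbf X}w-\mathbf I\Big)-\frac1w\sum_j\alpha_j\mathbf x_j\mathbf x_j^\top .$$

The signal part of $\mathbf X$ has norm at most $C\sqrt{T'}$. By (F1), with probability at least $1-2e^{-T'}$, all singular values of $\mathbf X$ are within $C\sqrt{T'}$ of $\sqrt w$. The first term then has norm at most $C\sqrt{T'/w}$.

On the same event, uniformly over $\|\mathbf u\|\le3\sqrt{(b-a)T'}$,

$$\sum_j\alpha_j\le\|\mathbf X\mathbf u\|^2/w\le k:=\lceil CT'\rceil\le w .$$

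A vector in $[0,1]^w$ with sum at most $k$ is a convex combination of indicators of sets of size at most $k$. The second term therefore has norm at most $w^{-1}\max_{|B|=k}\|\mathbf X_B\|^2$, where $\mathbf X_B$ consists of the rows in $B$. By (F1) and a union bound, with probability at least $1-e^{-T'}$ this is at most

$$\frac{Ck\log(ew/k)}w\le C\sqrt{T'/w}.$$

Put $\psi_\ell(\mathbf g,\mathbf g')=h_\ell\big(\tfrac12\sqrt{b-a}\,(\mathbf g-\mathbf g')\big)$. With probability at least $1-3e^{-T'}$, every block of its Hessian has norm at most $\tau:=C\sqrt{T'/w}\le1/8$, for all $\mathbf g,\mathbf g'$ in the support of $\pi$.

**Step 2: one route between the hubs.** Suppose this event holds for layers $1,\dots,m-1$. Define $\phi_1=\psi_1$ and

$$\phi_\ell(\mathbf g,\mathbf g')=\log\int e^{\phi_{\ell-1}(\mathbf g,\mathbf y)+\psi_\ell(\mathbf y,\mathbf g')}\,\pi(d\mathbf y).$$

Then $\phi=\phi_{m-1}$ is the log-likelihood ratio of these layers given the endpoints $(\mathbf g_1,\mathbf g_m)$. With subscripts on $\nabla$ indicating the argument, we claim that

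$$\nabla^2_{22}\phi_\ell\preceq2\tau\mathbf I,\qquad\|\nabla^2_{12}\phi_\ell\|\le(2\tau)^\ell .$$

This holds for $\ell=1$. If it holds for $\ell-1$, the law of $\mathbf y$ proportional to the integrand has a potential with Hessian at least $(1-3\tau)\mathbf I\succeq\mathbf I/2$. Under this law,

$$\nabla^2_{12}\phi_\ell=\operatorname{Cov}(\nabla_1\phi_{\ell-1},\nabla_2\psi_\ell),\qquad\nabla^2_{22}\phi_\ell=\mathbb E\nabla^2_{22}\psi_\ell+\operatorname{Cov}(\nabla_2\psi_\ell).$$

By (F4) and Cauchy–Schwarz, the first matrix has norm at most $2(2\tau)^{\ell-1}\tau$. The second is at most $(\tau+2\tau^2)\mathbf I$. This proves the claim.

By symmetry, $\phi(\mathbf 0,\mathbf g')=\phi(\mathbf 0,-\mathbf g')$. Integrating the mixed derivative therefore gives

$$|\phi(\mathbf g,\mathbf g')-\phi(\mathbf g,-\mathbf g')|\le2\|\mathbf g\|\|\mathbf g'\|(2\tau)^{m-1}\le18T'(2\tau)^{m-1}.$$

Let $\zeta$ be an independent uniform sign. Given $\mathbf g_1$, $\zeta\mathbf g_m$ and the data of these layers, the posterior mean of $\zeta$ is the hyperbolic tangent of half this log-likelihood difference. Its second moment $I$ therefore satisfies

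$$I\le81T'^2(2\tau)^{2m-2}+3me^{-T'}\le T'^2(CT'/w)^{m-1}.$$

**Step 3: the two routes.** We use the fact that this measure of information multiplies for a product of independent signs (cf. Abbe and Boix-Adserà, 2020). Give $\chi$ a uniform prior, and reveal

$$(\mathbf y_0,\mathbf y_1,\mathbf y_2,\mathbf y_3)=(\mathbf g_0,\mathbf g_1,\zeta\mathbf g_m,\zeta\mathbf g_{m+1}).$$

These four vectors are independent of one another and of $(\zeta,\chi)$. Given them, the hub data carry no information about $(\zeta,\chi)$, because each hub is observed with a random sign.

The first route has endpoints $(\mathbf y_1,\zeta\mathbf y_2)$. The second has endpoints $(\zeta\mathbf y_3,\chi\mathbf y_0)$, which give the same data law as $(\mathbf y_3,\zeta\chi\mathbf y_0)$. So the two routes are independent copies of the experiment in Step 2, for the independent signs $\zeta$ and $\zeta\chi$. The posterior mean of their product $\chi$ has second moment $I^2$.

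Let $\bar\chi$ be the posterior mean of $\chi$ given the data alone. Jensen's inequality gives $\mathbb E\bar\chi^2\le I^2$. Finally,

$$H^2(P_1,P_{-1})=1-\mathbb E\sqrt{1-\bar\chi^2}\le\mathbb E\bar\chi^2\le I^2 ,$$

which proves the lemma. ∎

### B.9 Proof of Theorem 2

Take $B=\lfloor p/(d+1)\rfloor$ independent copies of (3), with independent uniform signs $\chi_1,\dots,\chi_B$ shared by all subjects. Let the remaining latent variables be independent with variance $a$. Draw the loadings as in Lemma 6 or Lemma 7, according to the choice of $n_0$. By Lemma 5, every resulting parameter satisfies Definition 1 and the stated bound on nonzero entries.

For small enough $c$, the relevant lemma gives $H^2\le1/(4n_0)\le1/4$. By Le Cam's inequality, the Bayes error for one sign from $n$ subjects is at least

$$\tfrac14(1-H^2)^{2n}\ge\tfrac14e^{-n/n_0}\ge\frac1{8B}.$$

The $B$ problems are independent. No estimator therefore recovers all the signs with probability greater than

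$$\Big(1-\frac1{8B}\Big)^B\le e^{-1/8}<0.9 .$$

By Lemma 5, all the signs are determined by $\operatorname{supp}(\boldsymbol\Omega)$. They are also determined by any estimate of the magnitudes with error less than $\rho^m/\sqrt{ab}$. Both failure probabilities thus exceed $0.1$ on average over the prior, and hence for some fixed signs and loadings. ∎
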